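\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,enumitem,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\textbf{Pure Liquid Association: Three-Way Moments\\ of Pairwise Independent Data Modalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized liquid association analysis summarizes the joint behavior of three data modalities by the tensor $\E(X\circ Y\circ Z)$. We ask which values of this tensor can be invisible to every analysis of two modalities. More precisely, which tensors occur when $X,Y,Z$ are standard normal vectors and any two of them are independent? A simple necessary condition is that the three matricizations of the tensor have spectral norm at most one. We prove that this condition is also sufficient, up to a universal constant factor, for all dimensions and all Tucker ranks. Below that constant, the smallest relative entropy from mutual independence needed to produce a tensor has the order of its squared Frobenius norm. It follows that the largest expectation of a trilinear form under pairwise independence equals its latent nuclear norm, up to a universal factor. We extend the characterization to nondegenerate correlated normal pairs, and to modalities with independent standardized entries whose absolute means are bounded below. The proof builds one modality block by block through entropy maximization, and tests each block on a random rectangle.
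\end{abstract}

\section{Introduction}

\subsection{Motivation and problem formulation}

Liquid association \citep{li2002} measures how the association between two variables moves with a third. \citet{lzz2020} carried the idea over to random vectors $X\in\R^{p_1}$, $Y\in\R^{p_2}$ and $Z\in\R^{p_3}$. Their generalized liquid association is the mean derivative of $g(z)=\E(XY^T\mid Z=z)$. For a standard normal $Z$ and a regular $g$, Stein's lemma identifies it with
\[
\Delta=\E(X\circ Y\circ Z)\in\R^{p_1\times p_2\times p_3},
\]
where $\circ$ is the outer product. Their method is a sparse Tucker decomposition of $\Delta$, and it targets the semi-orthogonal matrices $\Gamma_k$ in the model
\begin{equation}\label{model}
g(z)=\Gamma_1 f(\Gamma_3^Tz)\Gamma_2^T .
\end{equation}

The case for a three-way method is that it finds structure that two-way methods miss. In the simulations of \citet{lzz2020}, $X$ and $Y$ are uncorrelated, and canonical correlation analysis indeed fails. They are not independent, however. After whitening, $(X,Y)$ is normal given $Z$, with identity marginal covariances and cross-covariance $g(Z)$. Hence, for unit vectors $u$ and $v$,
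\begin{equation}\label{trace}
\E\{(u^TX)^2(v^TY)^2\}=1+2\,\E\{u^Tg(Z)v\}^2 .
\end{equation}
The directions whose association changes can therefore be read from the distribution of $(X,Y)$, without observing $Z$.

Is such a pairwise trace forced by the tensor $\Delta$, or does it come from the choice of model? We call a liquid association \emph{pure} if every two of the three modalities are independent, and we ask which tensors are pure liquid associations. The question also arises in studies where each subject has only two of the three modalities. Such a study identifies the three pairwise distributions, and one would like to know how much they restrict $\Delta$.

For two modalities the analogous answer is classical: a matrix is the cross-covariance of two standard normal vectors exactly when its spectral norm is at most one. A jointly normal distribution supplies the example. For three modalities a jointly normal distribution has $\Delta=0$, and there is no evident replacement.

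\subsection{Related work}

The problem has been studied for scalar variables, beginning with Bernstein's example of two independent signs and their product. \citet{bernard2023} found sharp bounds on $\E(XYZ)$ for given symmetric marginals, and \citet{bernard2024} examined coskewness under zero correlation. \citet{gladkov2018,gladkov2020} developed the multistochastic Monge--Kantorovich problem, in which the pairwise distributions are prescribed. They solved it for the cost $xyz$ and pairwise independent uniform variables. \citet{gvozdev2026} extended that solution to a family of costs $f(x)f(y)f(z)$. These solutions are exact, but they rest on the binary digits of scalar variables. Section~\ref{sec:standard} shows that linear combinations of scalar solutions can miss the $p$-dimensional answer by a factor of order $\sqrt p$.

The closest result for vectors that we know is the noncommutative Khintchine inequality of \citet{lustpiquard1991}, in the dual form used by \citet{haagerup2007}. It implies that a tensor whose first two matricizations have small enough spectral norm equals $\E\{g(Z)\circ Z\}$ for a contraction-valued $g$. The conditional normal model then realizes the tensor with $Z$ independent of $X$ and of $Y$. This handles two of the three pairs. By \eqref{trace}, that construction never handles the third.

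\subsection{Proposal and contributions}

We show that, for standard normal modalities and up to a universal constant, the spectral norms of the three matricizations are the only obstruction to purity. The realization is exact: the pairs are independent as whole vectors, and the tensor equals the prescribed one. There is no logarithmic loss, and no condition on rank or sparsity. As a consequence, we determine the value of the multistochastic transport problem with independent standard normal pairs, within a universal factor, for every trilinear cost. To our knowledge, neither statement was previously available.

The proof combines several known devices. We use the log-linear form of an entropy maximizer under marginal constraints \citep{csiszar1975}. We remove its unknown terms by an alternating sum over a rectangle, as in \citet{babai1992}. The rectangle is drawn by conditionally independent copying, a technique from information inequalities \citep{zhang1998} and from work on Sidorenko's conjecture \citep{szegedy2014}. Our contribution is to turn these into a lower bound on the attainable association, and to arrange the construction so that the bound adds over scales.

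Section~\ref{sec:model} defines pure liquid association, and Section~\ref{sec:construction} describes the construction. Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:discussion} lists what remains open. The proofs are in the Appendix.

\section{Pure Liquid Association}\label{sec:model}

\subsection{Definition and a necessary condition}

For a tensor $T\in\R^{p_1\times p_2\times p_3}$, write $T_{(k)}$ for its mode-$k$ matricization, which has $p_k$ rows, and $\times_k$ for the mode-$k$ product. Write $T(x,y,z)=\langle T,x\circ y\circ z\rangle$, and let $T(x,y,\cdot)\in\R^{p_3}$ be the vector of coefficients of $z$. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the Euclidean, spectral, Frobenius and nuclear norms. Define
\[
\|T\|_{\mat}=\max_{k=1,2,3}\|T_{(k)}\|,\qquad
\|T\|_{\lat}=\min_{T=T_1+T_2+T_3}\sum_{k=1}^3\|(T_k)_{(k)}\|_* ,
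\]
and $\calB=\{T:\|T\|_{\mat}\le1\}$. The second norm is the latent nuclear norm, and the two are dual \citep{tomioka2013}. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$.

\begin{definition}
Let $\calP$ be the set of distributions under which $X,Y,Z$ are standard normal vectors and any two of them are independent. For $P\in\calP$, the tensor $\Delta(P)=\E_P(X\circ Y\circ Z)$ is called a pure liquid association. We write $D(P)=\KL(P\,\|\,\gamma)$, where $\gamma\in\calP$ makes $X,Y,Z$ mutually independent.
\end{definition}

The necessary condition does not need normality.

\begin{pn}\label{pn:necessary}
Suppose $X,Y,Z$ are pairwise independent, with second moment matrices of spectral norm at most $\sigma_1^2,\sigma_2^2,\sigma_3^2$. Then $\|\E(X\circ Y\circ Z)\|_{\mat}\le\sigma_1\sigma_2\sigma_3$.
\end{pn}

Purity is thus a real restriction. Take $X\in\R^p$ and $Z\in\R$ independent and standard normal, and set $Y=\mathrm{sign}(Z)X$. Each modality is standard normal and all cross-covariances vanish, yet $\|\Delta_{(3)}\|=\sqrt{2p/\pi}$.

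\subsection{Limits of scalar constructions}\label{sec:standard}

Let $p_1=p_2=p_3=p$. Take independent triples $(\xi_a,\xi_a',\xi_a'')$ of standardized, pairwise independent scalars, and put
\[
X=\sum_a\xi_au_a,\qquad Y=\sum_a\xi_a'v_a,\qquad Z=\sum_a\xi_a''w_a,
\]
with coefficient vectors that make the three covariance matrices equal to the identity. Then $|w_a|\le1$ and $\sum_a|u_a||v_a|\le p$. Since $|\E(\xi_a\xi_a'\xi_a'')|\le1$,
\[
\E\,T(X,Y,Z)\le p\max_{|u|=|v|=|w|=1}T(u,v,w).
\]
The same bound holds for mixtures of such models.

Now let $T$ have independent random signs as entries. Standard net arguments show that, with high probability, the maximum above is $O(\sqrt p)$ and $\|T\|_{\mat}=O(p)$. These models therefore reach only $O(p^{3/2})$. On the other hand, $\|T\|_F^2/\|T\|_{\mat}\le\|T\|_{\lat}\le\sqrt p\,\|T\|_F$, so Theorem~\ref{thm:value} shows that the optimum over $\calP$ has order $p^2$.

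\section{Sequential Entropy Construction}\label{sec:construction}

The pure liquid associations form a convex set. It is therefore enough to build, for each tensor $T$, a distribution in $\calP$ under which $\E\,T(X,Y,Z)$ is large. We work with finitely supported variables and pass to a normal limit at the end.

We first describe one step. Let $X,Y,U$ be pairwise independent with finite ranges, where $U$ is the part of the third modality already built. Given a function $t(x,y)\in\R^R$, we draw new signs $\eps\in\{-1,1\}^R$ from the conditional distribution $q(\cdot\mid X,Y,U)$ that solves
\begin{equation}\label{step}
\begin{split}
&\mathrm{maximize}_q\quad \E\langle t(X,Y),\eps\rangle-I(X,Y;\eps\mid U),\\
&\text{subject to $\eps$ uniform, independent of $(X,U)$, and independent of $(Y,U)$.}
\end{split}
\end{equation}
The constraints keep $X$, $Y$ and $(U,\eps)$ pairwise independent. They also make any additive part $t_1(x)+t_2(y)$ of $t$ useless. The gain should thus depend on the rectangle difference
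\[
\Box t(x,x',y,y')=\tfrac14\{t(x,y)-t(x',y)-t(x,y')+t(x',y')\}.
\]

\begin{pn}\label{pn:step}
Problem \eqref{step} has a solution. Its gain $\tau=\E\langle t(X,Y),\eps\rangle$ satisfies
\begin{enumerate}[label={(\alph*)}]
\item $0\le I(X,Y;\eps\mid U)\le\tau$;
\item $\displaystyle \tau+4I(X,Y;U,\eps)\ge-\log\E\prod_{r=1}^R\frac1{\cosh\{\Box t_r(X,X',Y,Y')\}}$,
\end{enumerate}
where $X',Y'$ are copies of $X,Y$, and the four variables are mutually independent.
\end{pn}

The right side of (b) involves only independent variables. The left side charges for all the information revealed so far. We therefore treat the most valuable directions of $Z$ first, when little has been revealed.

To rank the directions, let $\Theta$ be the Frobenius projection of $T$ onto $\calB$. The constraints $\Theta_{(k)}\Theta_{(k)}^T\preceq I_{p_k}$ are convex and hold strictly at zero. The optimality conditions therefore give positive semidefinite matrices $A_k$ with
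\[
T=\Theta+\Theta\times_1A_1+\Theta\times_2A_2+\Theta\times_3A_3 .
\]
Rotate each modality so that $I_{p_k}+3A_k$ is diagonal, and call its diagonal entries $w_{k,i}\ge1$. Then
\begin{equation}\label{weights}
T_{ijl}=w_{ijl}\Theta_{ijl},\qquad w_{ijl}=(w_{1,i}+w_{2,j}+w_{3,l})/3 .
\end{equation}
The terms of $\langle T,\Theta\rangle=\sum w_{ijl}\Theta_{ijl}^2$ are nonnegative. We can thus relabel the modalities so that
\begin{equation}\label{third}
\sum_{(i,j,l):\ w_{3,l}\ge\max(w_{1,i},w_{2,j})}w_{ijl}\Theta_{ijl}^2\ \ge\ \langle T,\Theta\rangle/3 .
\end{equation}
The definitions of $\calP$, $D$ and $\calB$ are unaffected by these rotations and this relabeling. Algorithm~\ref{algo} gives the full construction.

\begin{algorithm}[t]
\caption{A pairwise independent triple adapted to a tensor.}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: A tensor $T$ in the form \eqref{weights}--\eqref{third}, and an integer $m\ge1$.
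\STATE \textbf{Step 1, blocks}: Let $J_h=\{l:2^{h-1}\le w_{3,l}<2^h\}$ for $h=1,\dots,h_{\max}$. Let $T^h$ be $2^{-h}T$ with all slices $l\notin J_h$ set to zero.
\STATE \textbf{Step 2, initialization}: Draw all entries of $X$ and $Y$ independently, each as $m^{-1/2}$ times a sum of $m$ independent signs. Let $U$ be constant.
\FOR{$h=h_{\max},\dots,1$, skipping empty blocks}
\STATE \textbf{Step 3}: Solve \eqref{step} for signs $\eps_{l,s}$, $l\in J_h$, $s=1,\dots,m$, with $t_{l,s}(x,y)=m^{-1/2}T^h(x,y,\cdot)_l$. Append these signs to $U$.
\ENDFOR
\STATE \textbf{Output}: The distribution $P_m$ of $(X,Y,Z)$, where $Z_l=m^{-1/2}\sum_{s=1}^m\eps_{l,s}$.
\end{algorithmic}
\end{algorithm}

\begin{pn}\label{pn:algo}
Let $c_0=1/5184$. For every $T$, a subsequence of $(P_m)$ converges weakly to some $P\in\calP$, and
\[
\langle T,\Delta(P)\rangle-D(P)\ge c_0\langle T,\Theta\rangle .
\]
\end{pn}

\section{Theoretical Properties}\label{sec:theory}

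The results of this section hold for all $p_1,p_2,p_3$, with $c_0$ as in Proposition~\ref{pn:algo}. We have not optimized the constants.

\begin{thm}[Characterization]\label{thm:main}\
\begin{enumerate}[label={(\alph*)}]
\item Every $P\in\calP$ satisfies $\|\Delta(P)\|_{\mat}\le1$ and $D(P)\ge\|\Delta(P)\|_F^2/2$.
\item If $\|\Delta\|_{\mat}\le c_0$, there is $P\in\calP$ with $\Delta(P)=\Delta$ and $D(P)\le1296\,\|\Delta\|_F^2$.
\item If, in addition, $\Delta=\Delta_0\times_1\Gamma_1\times_2\Gamma_2\times_3\Gamma_3$ for semi-orthogonal $\Gamma_k$, then $P$ in (b) can be chosen to satisfy model \eqref{model}.
\end{enumerate}
\end{thm}

The bound $\|\Delta(P)\|_{\mat}\le1$ uses only pairwise moments of order at most four. Part (b) says that all further consequences of pairwise independence together cost at most a constant factor. Some loss is unavoidable. For scalars, $|\E(XY\mid Z)|\le1$, so $|\E(XYZ)|\le\E|Z|=\sqrt{2/\pi}$. Part (c) shows that every pattern of Tucker ranks, sparsity and loadings occurs with no pairwise trace, at a signal level that does not decay with the dimensions.

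The dual statement concerns optimal transport.

\begin{thm}[Maximal three-way association]\label{thm:value}
For every tensor $T$,
\[
c_0\|T\|_{\lat}\le\max_{P\in\calP}\E_P\,T(X,Y,Z)\le\|T\|_{\lat}.
\]
\end{thm}

For two standard normal vectors, the maximum of $\E(X^TMY)$ is $\|M\|_*$. Theorem~\ref{thm:value} gives the corresponding meaning to the latent nuclear norm, which was introduced as a convex penalty. It also shows that a semidefinite program of polynomial size approximates this infinite-dimensional optimization within a universal factor.

We next relax the distributional setting in two directions.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} (Correlated pairs). Each pair of modalities has the distribution it would have under $\mathrm{Normal}(0,\Sigma)$. The given matrix $\Sigma$ has identity diagonal blocks and smallest eigenvalue $\kappa>0$.
\item\label{A2} (Non-normal marginals). The modalities are pairwise independent with given marginal distributions. Within each modality the entries are independent, with mean zero, variance one, and expected absolute value at least $\alpha>0$.
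\end{enumerate}
Assumption~\ref{A2} allows discrete and bounded data. Under either assumption, the attainable values of $\E(X\circ Y\circ Z)$ form the set identified by the three pairwise distributions.

\begin{thm}[Identified sets]\label{thm:other}
Let $\mathcal K$ be the set of attainable tensors. There is a universal constant $c_1>0$ such that
\begin{enumerate}[label={(\alph*)}]
\item under \ref{A1}, $c_0\kappa^{3/2}\calB\subseteq\mathcal K\subseteq\sqrt2\,\calB$;
\item under \ref{A2}, $c_1\alpha^3\calB\subseteq\mathcal K\subseteq\calB$.
\end{enumerate}
\end{thm}

Finally, the entropy bound in Theorem~\ref{thm:main} limits what a partly complete study can achieve.

\begin{cor}[Incomplete designs]\label{cor}
Let $\Delta_1,\dots,\Delta_M$, $M\ge2$, satisfy $\|\Delta_j\|_{\mat}\le c_0$ and $\|\Delta_j\|_F\le\rho$. There are $P_j\in\calP$ with $\Delta(P_j)=\Delta_j$ for which the following holds. Suppose we observe independent subjects from $P_j$, of whom $n$ are complete and any number of others lack a modality by design. Then every rule for identifying $j$ has average error probability at least
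\[
1-\frac{1296\,n\rho^2+\log2}{\log M}.
\]
\end{cor}

Up to constants, this is the usual Fano bound for observing $\Delta_j$ in white noise of variance $1/n$. It applies to any family of tensors in $c_0\calB$, and the incomplete subjects do not enter it.

\section{Discussion}\label{sec:discussion}

We have characterized, up to a universal factor, the liquid associations of standard normal modalities that leave no trace in any pair. Three questions remain.

First, the best constant in place of $c_0$ for realizability lies between $1/5184$ and $\sqrt{2/\pi}$, and we do not know its value.

Second, Algorithm~\ref{algo} is a device for proving existence. Its tables have exponential size, and the passage to a prescribed tensor uses duality. An efficient sampler would provide simulation benchmarks on which every two-way method is uninformative.

Third, consider $d\ge4$ modalities of which any $d-1$ are independent. The proof of Proposition~\ref{pn:necessary} bounds every matricization of the $d$-way moment tensor. Our proof of the converse does not carry over, because multipliers attached to overlapping groups of modes need not commute, and \eqref{weights} is lost.

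\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pn:necessary}}

Let $|u|=1$ and $\|M\|_F=1$. Independence of $X$ and $Y$ gives
\[
\E(X^TMY)^2=\tr\{M^T\E(XX^T)M\,\E(YY^T)\}\le\sigma_1^2\sigma_2^2 .
\]
By the Cauchy--Schwarz inequality, $|\E\{(X^TMY)(u^TZ)\}|\le\sigma_1\sigma_2\sigma_3$. This bounds the mode-3 matricization, and the other two modes are symmetric. \qed

\subsection{Proof of Proposition~\ref{pn:step}}

\emph{Step 1: the maximizer.} The variables are the numbers $q(e\mid x,y,u)$, for $(x,y,u)$ in the support of $(X,Y,U)$. The constraints are linear and define a polytope. On this polytope,
\[
I(X,Y;\eps\mid U)=\E\log\{2^Rq(\eps\mid X,Y,U)\}.
\]
The objective is continuous, so a maximizer exists. The uniform choice $q\equiv2^{-R}$ is feasible and has value zero. This proves (a).

The maximizer is strictly positive. Otherwise, mixing it with the uniform choice in proportion $s$ would gain a positive multiple of $s\log(1/s)$ and lose only $O(s)$. Lagrange multipliers for the two independence constraints and the normalization then give
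\[
\log q(e\mid x,y,u)=\langle t(x,y),e\rangle+a(x,u,e)+b(y,u,e)+c(x,y,u).
\]

\emph{Step 2: the gain controls the log odds.} Let $\eta_r$ be half the conditional log odds of $\eps_r=1$ given $(X,Y,U,\eps_{-r})$. By the last display, for some functions $a_r$ and $b_r$,
\begin{equation}\label{odds}
\eta_r=t_r(X,Y)+a_r(X,U,\eps_{-r})+b_r(Y,U,\eps_{-r}).
\end{equation}
The sign $\eps_r$ has mean zero. It is independent of $(X,U,\eps_{-r})$, and also of $(Y,U,\eps_{-r})$. Hence $\E(\eps_r\eta_r)=\E\{\eps_rt_r(X,Y)\}$. Moreover, $\E(\eps_r\mid X,Y,U,\eps_{-r})=\tanh\eta_r$. Convexity of $\log\cosh$ gives $s\tanh s\ge\log\cosh s$, so
\begin{equation}\label{gain}
\tau=\sum_r\E(\eta_r\tanh\eta_r)\ge\sum_r\E\log\cosh\eta_r .
\end{equation}

\emph{Step 3: a random rectangle.} Put $V=(U,\eps)$ and $J=I(X,Y;V)$. Draw $X^*$ as a conditionally independent copy of $X$ given $(Y,V)$. Then draw $Y^*$ as a conditionally independent copy of $Y$ given $(X,X^*,V)$. The triple $(X^*,Y,V)$ has the distribution of $(X,Y,V)$. Also $(X,X^*,Y^*,V)$ has the distribution of $(X,X^*,Y,V)$. Therefore all four corners
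\[
(X,Y,V),\quad(X^*,Y,V),\quad(X,Y^*,V),\quad(X^*,Y^*,V)
\]
have the same distribution.

Take the alternating sum of \eqref{odds} over these corners. The terms $a_r$ and $b_r$ cancel, so $\Box t_r(X,X^*,Y,Y^*)$ is the average of four variables, each distributed as $\eta_r$ or $-\eta_r$. Let $F=\sum_r\log\cosh(\Box t_r)$. Since $\log\cosh$ is even and convex, \eqref{gain} yields
\begin{equation}\label{rect}
\E F(X,X^*,Y,Y^*)\le\tau .
\end{equation}

\emph{Step 4: entropy of the rectangle.} Since $X,Y,V$ are pairwise independent, $H(Y\mid V)=H(Y)$ and $H(X\mid Y,V)=H(X)-J$. The two copying steps give
\begin{align*}
H(X,X^*,Y\mid V)&=H(Y)+2H(X)-2J,\\
H(X,X^*,Y,Y^*\mid V)&=2H(X,X^*,Y\mid V)-H(X,X^*\mid V)\\
&\ge2H(X)+2H(Y)-4J .
\end{align*}
Let $\nu$ be the distribution of $(X,X^*,Y,Y^*)$, and $\mu$ the product of its four marginals. Removing the conditioning can only increase entropy, so $\KL(\nu\,\|\,\mu)\le4J$. Jensen's inequality gives
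\[
\E_\nu F+\KL(\nu\,\|\,\mu)\ge-\log\E_\mu e^{-F}.
\]
Together with \eqref{rect}, this proves (b). \qed

\subsection{A lemma on normal vectors}

For independent standard normal $G\in\R^{p_1}$ and $G'\in\R^{p_2}$, define
\[
\Lambda(S)=-\log\E\exp\{-|S(G,G',\cdot)|^2/8\}.
\]

\begin{lem}\label{lem}
(a) Setting some mode-1 or mode-2 slices of $S$ to zero does not increase $\Lambda(S)$. (b) If $S\in\calB$, then $\Lambda(S)\ge\|S\|_F^2/16$.
\end{lem}

\begin{proof}
(a) Given $G'$, write $S(G,G',\cdot)=BG$. The conditional expectation of the exponential is $\det(I_{p_3}+BB^T/4)^{-1/2}$. Setting columns of $B$ to zero decreases $BB^T$, and so increases this expectation. Mode 2 is symmetric.

(b) Let $M_i\in\R^{p_2\times p_3}$ be half the $i$th mode-1 slice of $S$. Put
\[
M(x)=\sum_ix_iM_i,\qquad F(x)=\log\det\{I_{p_2}+M(x)M(x)^T\}.
\]
Integrating over $G'$ gives $\Lambda(S)=-\log\E e^{-F(G)/2}$.

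We first bound $\E F(G)$. The matrices $\sum_iM_iM_i^T$ and $\sum_iM_i^TM_i$ have spectral norm at most $1/4$ and trace $v=\|S\|_F^2/4$. With $M=M(G)$, the formula for normal fourth moments gives
\[
\E\,\tr\{(MM^T)^2\}=\tr\Big\{\Big(\sum_iM_iM_i^T\Big)^2\Big\}+\tr\Big\{\Big(\sum_iM_i^TM_i\Big)^2\Big\}+\sum_{i,j}\tr\{(M_iM_j^T)^2\}.
\]
The third term is at most $\sum_{i,j}\|M_iM_j^T\|_F^2$, which equals the second. The total is thus at most $3v/4$. From $\log(1+s)\ge s-s^2/2$ for $s\ge0$,
\begin{equation}\label{meanF}
\E F(G)\ge v-3v/8=5\|S\|_F^2/32 .
\end{equation}

Next, $\sqrt F$ is $1/2$-Lipschitz. Indeed, $s\mapsto\{\log(1+s^2)\}^{1/2}$ is $1$-Lipschitz, because $\log(1+s^2)\ge s^2/(1+s^2)$. The vector of singular values of a matrix is $1$-Lipschitz for the Frobenius norm. Finally, $\|M(x)-M(x')\|_F\le\|S_{(1)}\|\,|x-x'|/2$.

We now use the inequality of \citet{talagrand1996}: any distribution $\nu$ on $\R^{p_1}$ has a coupling $\widetilde G\sim\nu$ with $G$ such that $\E|G-\widetilde G|^2\le2K$, where $K$ is the relative entropy of $\nu$ from the standard normal. Let $\nu$ have density proportional to $e^{-F/2}$ with respect to the standard normal. Then $\Lambda(S)=\E F(\widetilde G)/2+K$. The Minkowski and Cauchy--Schwarz inequalities give
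\[
\E F(G)\le\Big[\{\E F(\widetilde G)\}^{1/2}+\tfrac12(2K)^{1/2}\Big]^2\le\tfrac54\{\E F(\widetilde G)+2K\}=\tfrac52\Lambda(S).
\]
Combining this with \eqref{meanF} proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{pn:algo}}

\emph{Step 1: summing over blocks.} By induction, after each pass the signs in $U$ are jointly uniform, independent of $X$, and independent of $Y$. Proposition~\ref{pn:step} thus applies at every pass. Let $\tau_h\ge0$ be the gain for block $h$, and $\Lambda_{h,m}$ the right side of Proposition~\ref{pn:step}(b). Both are zero for an empty block.

By the chain rule and Proposition~\ref{pn:step}(a), after block $h$ we have $I(X,Y;U)\le\sum_{j\ge h}\tau_j$. Part (b) gives $\Lambda_{h,m}\le\tau_h+4\sum_{j\ge h}\tau_j$. Since $\sum_{h\le j}2^h\le2^{j+1}$,
\[
\sum_h2^h\Lambda_{h,m}\le9\sum_h2^h\tau_h .
\]
Now $\tau_h=\E\,T^h(X,Y,Z)$, so $\sum_h2^h\tau_h=\E\,T(X,Y,Z)$. Also $Z$ is a function of the final $U$, so $I(X,Y;Z)\le\sum_h\tau_h\le\frac12\sum_h2^h\tau_h$. Under $P_m$, therefore,
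\begin{equation}\label{finite}
\E\,T(X,Y,Z)-I(X,Y;Z)\ge\frac1{18}\sum_h2^h\Lambda_{h,m}.
\end{equation}

\emph{Step 2: the normal limit.} By the central limit theorem, each pair of modalities converges to a pair of independent standard normal vectors. Hence $(P_m)$ is tight, and a subsequence converges to some $P\in\calP$. Sixth moments are bounded uniformly in $m$, so the third moments converge. Relative entropy is jointly lower semicontinuous under weak convergence, so $D(P)\le\liminf I(X,Y;Z)$ along the subsequence.

By bilinearity,
\[
\Lambda_{h,m}=-\log\E\exp\Big[-\sum_{l\in J_h}m\log\cosh\Big\{\frac{T^h(X-X',Y-Y',\cdot)_l}{4\sqrt m}\Big\}\Big].
\]
Here $(X-X',Y-Y')$ converges in distribution to $\sqrt2(G,G')$, and $m\log\cosh(s/\sqrt m)\to s^2/2$ locally uniformly. The integrand is at most one, so $\Lambda_{h,m}\to\Lambda(T^h)$. Thus \eqref{finite} gives
\begin{equation}\label{limit}
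\langle T,\Delta(P)\rangle-D(P)\ge\frac1{18}\sum_h2^h\Lambda(T^h).
\end{equation}

\emph{Step 3: evaluating the bound.} Obtain $S^h$ from $T^h$ by setting to zero the slices with $w_{1,i}\ge2^h$ or $w_{2,j}\ge2^h$. All weights of the remaining entries are below $2^h$. By \eqref{weights}, $S^h$ is then the average of three tensors, each obtained from $\Theta$ by applying a diagonal contraction in every mode. Hence $S^h\in\calB$, and Lemma~\ref{lem} gives $\Lambda(T^h)\ge\Lambda(S^h)\ge\|S^h\|_F^2/16$.

On the remaining entries, $w_{ijl}\ge w_{3,l}/3\ge2^h/6$. Summing over these entries,
\[
2^h\|S^h\|_F^2=\sum2^{-h}w_{ijl}^2\Theta_{ijl}^2\ge\frac16\sum w_{ijl}\Theta_{ijl}^2 .
\]
Every entry counted in \eqref{third} remains in $S^h$ for the $h$ with $l\in J_h$. It follows that $\sum_h2^h\|S^h\|_F^2\ge\langle T,\Theta\rangle/18$. The right side of \eqref{limit} is therefore at least $\langle T,\Theta\rangle/(18\cdot16\cdot18)=c_0\langle T,\Theta\rangle$. \qed

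\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:value}}

\emph{Theorem~\ref{thm:main}(a).} The first claim is Proposition~\ref{pn:necessary}. A distribution with mean $\mu$ has relative entropy at least $|\mu|^2/2$ from the standard normal. Applying this to $Z$ given $(X,Y)$ shows that $D(P)\ge\E|\E(Z\mid X,Y)|^2/2$. The variables $X_iY_j$ are orthonormal, so Bessel's inequality bounds this below by $\|\Delta(P)\|_F^2/2$.

\emph{Theorem~\ref{thm:main}(b).} The set $\calP$ is convex and weakly compact. On it, $\Delta(P)$ is affine and continuous, by uniform integrability, and $D(P)$ is convex and lower semicontinuous. Define
\[
\varphi(\Delta)=\inf\{D(P):P\in\calP,\ \Delta(P)=\Delta\},
\]
with $\inf\emptyset=\infty$. Then $\varphi$ is convex and lower semicontinuous, $\varphi(0)=0$, and the infimum is attained when finite. Proposition~\ref{pn:algo} says that its convex conjugate satisfies $\varphi^*(T)\ge c_0\langle T,\Theta\rangle$.

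Let $\Delta=c_0B$ with $B\in\calB$. Since $\Theta$ is the projection of $T$ onto $\calB$, we have $\langle T-\Theta,B-\Theta\rangle\le0$. Hence
\[
\langle T,B\rangle-\langle T,\Theta\rangle\le\langle\Theta,B\rangle-\|\Theta\|_F^2\le\|B\|_F^2/4 .
\]
The Fenchel--Moreau theorem now gives
\[
\varphi(\Delta)=\sup_T\{\langle T,\Delta\rangle-\varphi^*(T)\}\le c_0\|B\|_F^2/4=1296\,\|\Delta\|_F^2 .
\]
In particular $\varphi(\Delta)$ is finite, so the required $P$ exists.

\emph{Theorem~\ref{thm:main}(c).} The core $\Delta_0$ has the same Frobenius and matricization norms as $\Delta$. Realize it by $(X_0,Y_0,Z_0)$ as in (b). Let $X$ be $\Gamma_1X_0$ plus an independent standard normal vector in the orthogonal complement of $\mathrm{span}(\Gamma_1)$, and define $Y$ and $Z$ likewise. The resulting distribution lies in $\calP$, has tensor $\Delta$, and has the same relative entropy. It satisfies \eqref{model} with $f(z)=\E(X_0Y_0^T\mid Z_0=z)$.

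\emph{Theorem~\ref{thm:value}.} The compact set $\{\Delta(P):P\in\calP\}$ lies between $c_0\calB$ and $\calB$, and $\max_{B\in\calB}\langle T,B\rangle=\|T\|_{\lat}$. \qed

\subsection{Proof of Theorem~\ref{thm:other}}

(a) The matrix $C=\E(XY^T)$ is a contraction, and $(X,Y)$ is normal. Hence
\[
\mathrm{var}(X^TMY)=\|M\|_F^2+\tr\{(MC^T)^2\}\le2\|M\|_F^2 .
\]
Since $Z$ is centered, the upper inclusion follows as in Proposition~\ref{pn:necessary}. For the lower inclusion, let $W\sim P\in\calP$, and let $N$ be an independent centered normal vector with covariance $\Sigma-\kappa I_{p_1+p_2+p_3}$. Then $\sqrt\kappa\,W+N$ satisfies \ref{A1} and has tensor $\kappa^{3/2}\Delta(P)$. Apply Theorem~\ref{thm:main}(b).

(b) The upper inclusion is Proposition~\ref{pn:necessary}. For the lower one, we first treat uniform sign vectors, by a truncation argument of the kind used by \citet{haagerup2007}. Their attainable tensors form a compact convex set $\mathcal K_{\pm}$.

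Let $\psi$ clip each entry to $[-L,L]$. Choose the universal constant $L$ so that $\E\{\xi-\psi(\xi)\}^2\le(c_0/6)^2$ for a standard normal scalar $\xi$. Realize a given $\Delta\in c_0\calB$ by $(X,Y,Z)\sim P\in\calP$, and put $\Delta'=\E\{\psi(X)\circ\psi(Y)\circ\psi(Z)\}$. Replace one modality at a time by its clipped version. Proposition~\ref{pn:necessary} bounds each of the three differences by $c_0/6$, so $\|\Delta-\Delta'\|_{\mat}\le c_0/2$.

Using independent randomization, replace each entry $x$ of each modality by a sign with mean $\psi(x)/L$. This gives pairwise independent uniform sign vectors with tensor $L^{-3}\Delta'$. We have shown that
\[
c_0\calB\subseteq L^3\mathcal K_{\pm}+(c_0/2)\calB .
\]
Comparing support functions gives $\mathcal K_{\pm}\supseteq\{c_0/(2L^3)\}\calB$.

Now consider an entry with a prescribed quantile function $Q$, and let $\eps$ be the corresponding sign. Replace $\eps$ by $\xi=Q(\omega)$, where $\omega$ is uniform on $(1/2,1)$ if $\eps=1$ and on $(0,1/2)$ otherwise. With independent randomization across entries, the new vectors satisfy \ref{A2}. Since $\E\xi=0$, we have $\E(\xi\mid\eps)=\beta\eps$, where $\beta=\E|\xi-Q(1/2)|$. Moreover $|Q(1/2)|\le\beta$, so $\alpha\le\E|\xi|\le2\beta$.

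The replacement thus multiplies the tensor in each mode by a fixed diagonal matrix with entries at least $\alpha/2$. Inverting these three matrices increases $\|\cdot\|_{\mat}$ by a factor of at most $8/\alpha^3$. The claim follows with $c_1=c_0/(16L^3)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take $P_j$ from Theorem~\ref{thm:main}(b). An incomplete subject has the same distribution under $P_j$ as under $\gamma$. The relative entropy of the whole sample from its distribution under $\gamma$ is therefore $nD(P_j)\le1296\,n\rho^2$. This bounds the mutual information between a uniformly chosen $j$ and the sample. Fano's inequality completes the proof. \qed

\end{document}
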